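\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\probe}{\texttt{PROBE}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\title{Does Coverage Need Regret?\\ A Short Proof for Online Predictive Bounds under Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \probe{} method of Lotan, Feldman, and Romano predicts an upper bound on the number of interactions an AI agent will need for a task, and calibrates this bound online from runs that may be cut short. Its main guarantee is a finite-horizon coverage bound, originally proved through a regret inequality and its Fenchel conjugate. We give a self-contained proof in three short steps that uses neither. Summing the calibration update bounds the accumulated feedback by the final calibration state. Summing its square bounds that state by exactly the envelope in the original theorem. A standard exponential moment then converts feedback into coverage. The argument recovers the full theorem with the same constants, and passes through a certificate that is simpler to state and never weaker.
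\end{abstract}

\section{Introduction}
\label{sec:intro}

Someone who hands a task to an AI agent would like to know in advance how long it may take. An \emph{upper predictive bound} (UPB) answers this with a number of interactions that should suffice with probability $1-\alpha$. Calibrating such a bound is difficult when computation is limited, because a run that is abandoned early may never reveal whether the bound was correct.

\citet{lotan2026} address this problem with \probe{}, an online method that reweights the errors it sees and imputes the ones it misses. Their main result (Theorem~3 of their paper, stated formally in its Appendix~B.1) bounds the average conditional coverage from below at any fixed horizon. The task stream may be dependent and nonstationary, and the censoring may adapt to the past.

Their proof, which is the only earlier one we know of, treats calibration as online optimization. It establishes a regret bound against every nonnegative comparator, computes the Fenchel conjugate of that bound on a half-line, and solves a quadratic inequality. The outcome is a square-root envelope $\Gamma_T$, whose form appears to be a product of this duality. By contrast, the guarantee for adaptive conformal inference (ACI) without censoring comes from a telescoping sum~\citep{gibbs2021}.

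This contrast leads us to ask: \emph{can the \textbf{full} guarantee of \probe{}, including its exact envelope, be read \textbf{directly} from the update rule?}

\subsection{Our Contribution}

We show that it can. The key observation is that $\Gamma_T$ is an upper bound on how far the calibration state has risen, measured in units of the step size.

\begin{itemize}
\item \textbf{A direct proof of coverage validity:}
We replace the three lemmas and the proposition in the original pathwise analysis by two telescoping sums, based on $[x]_+\ge x$ and $[x]_+^2\le x^2$. No comparator, regret bound, conjugate, or case analysis of the feedback is needed (Theorem~\ref{thm:coverage}; Appendix~\ref{app:proof}).

\item \textbf{A final-state certificate:}
The proof shows that $\Gamma_T$ can be replaced by the net change of the calibration state divided by the step size. This term can stay bounded while $\Gamma_T$ grows at least as $\sqrt T$ (Section~\ref{sec:guarantees}; Appendix~\ref{app:comparison}).
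\end{itemize}

The tools are classical. The two sums are the standard way to analyze a virtual queue~\citep{neely2010}, and their unprojected versions are used in online calibration by \citet{gibbs2021}, \citet{angelopoulos2025}, and \citet{ramalingam2025}. The concentration step is the argument of \citet{maurer2003}, which \citet{lotan2026} also use; we only trim it. Our contribution is to show that these tools give the whole theorem, so that the duality argument can be removed at no cost.

\subsection{Problem Setup}
\label{sec:setup}

We work in the model of \citet{lotan2026}. Round $t=1,\ldots,T$ starts with a task $X_t$, whose time-to-success $T_t\in\{1,2,\ldots,\infty\}$ is unknown. The method announces a bound $U_t$, the user runs the task for $R_t$ interactions, and the method draws a censoring time $C_t$. It then sees
\[
\tilde T_t=\min\{T_t,C_t\},\qquad \Delta_t=\mathbf 1\{T_t\le C_t\}.
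\]
The history $\mathcal D_t$ records everything observed through round $t$, including $(X_s,R_s,C_s,\tilde T_s,\Delta_s)_{s\le t}$. Write $\mathcal P_t=\sigma(X_t,\mathcal D_{t-1})$ for the information available at prediction time. The bound $U_t$ is $\mathcal P_t$-measurable. Its miscoverage probability, and the probability that the censoring time reaches it, are
\[
m_t=\Prob(T_t>U_t\mid\mathcal P_t),\qquad
g_t=\Prob(C_t\ge U_t\mid\mathcal P_t,R_t).
\]
The method chooses the censoring law, so it knows $g_t$, which is denoted $G_t(U_t)$ in the original paper. We use two of the original assumptions.

\begin{assumption}[Conditionally independent censoring]
\label{ass:independence}
In each round, $C_t$ and $T_t$ are independent given $(\mathcal P_t,R_t)$.
\end{assumption}

\begin{assumption}[Censoring positivity]
\label{ass:positivity}
There is a constant $g_{\min}>0$ such that $g_t\ge g_{\min}$ in each round.
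\end{assumption}

\section{Background}
\label{sec:background}

ACI moves a calibration parameter by a fixed multiple of the difference between the latest error indicator and $\alpha$. The accumulated excess error is therefore proportional to the net movement of the parameter, and coverage follows from a bound on its last value~\citep{gibbs2021}.

Under censoring, the error indicator is not always available. The data certify that a candidate bound $u$ has failed through the indicator
\begin{equation}
\label{eq:err}
I_t^{\mathrm{err}}(u)=\mathbf 1\{\tilde T_t>u\}+\mathbf 1\{\tilde T_t=u,\ \Delta_t=0\}.
\end{equation}
Inverse-probability-of-censoring weighting (IPCW) makes up for the failures that go unseen by scaling up the certified ones. We write
\[
\widehat e_t=\frac{I_t^{\mathrm{err}}(U_t)}{g_t},\qquad Z_t=\mathbf 1\{C_t\ge U_t\}
\]
for the weighted error and the indicator that the censoring time reached the bound.

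\probe{} also departs from ACI by projecting its state onto $[0,\infty)$. Projection breaks the exact telescoping identity, and projected gradient descent can fail to calibrate~\citep{ding2025}. Here, however, only a lower bound on coverage is claimed, and the projection can only raise the state. The identity thus becomes an inequality in the direction we need.

\section{Proposed Analysis}
\label{sec:analysis}

We recall the calibration rule (Section~\ref{sec:calibration}) and the role of the budget (Section~\ref{sec:budget}), and then state the guarantee (Section~\ref{sec:guarantees}). The first two subsections describe constructions of \citet{lotan2026}.

\subsection{Calibration under Censoring}
\label{sec:calibration}

Fix $\alpha\in(0,1)$, $\tau_{\max}\in[\alpha,1]$, and a step size $\eta>0$. In round $t$, a quantile rule $\widehat q_t$ and an estimate $\rho_t\in[0,1]$ of $m_t$ are formed from $(X_t,\mathcal D_{t-1})$. Neither has to be accurate. With $[x]_+=\max\{x,0\}$ and $a_1=\log(\tau_{\max}/\alpha)\ge0$, the method runs
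\begin{equation}
\label{eq:update}
\begin{gathered}
U_t=\widehat q_t(X_t;\tau_{\max}e^{-a_t}),\\
s_t=\widehat e_t+\rho_t(1-Z_t/g_t)-\alpha,\qquad
a_{t+1}=[a_t+\eta s_t]_+ .
\end{gathered}
\end{equation}
The original certificate involves the thresholds
\begin{equation}
\label{eq:threshold}
b_t=\sup\bigl\{a\ge0: I_t^{\mathrm{err}}\bigl(\widehat q_t(X_t;\tau_{\max}e^{-a})\bigr)=1\bigr\},\qquad \sup\varnothing=0,
\end{equation}
the increments $\ell_t=\widehat e_tb_t+a_t[\rho_t-\alpha]_+(1-Z_t)$, and the sums
\[
A_T^\rho=\sum_{t=1}^T\rho_t(1-Z_t/g_t),\qquad
L_T=\sum_{t=1}^T\ell_t,\qquad
Q_T=\sum_{t=1}^Ts_t^2 .
\]
Its envelope and confidence buffer are
\[
\Gamma_T=\frac{\sqrt{a_1^2+2\eta L_T+\eta^2Q_T}-a_1}{\eta},\qquad
\mathfrak F_T(\delta)=\sqrt{\frac{2T}{g_{\min}}\log\frac1\delta}+\frac13\log\frac1\delta .
\]
The formal version of the original theorem also assumes that $\widehat q_t$ is monotone in its level and that $b_t$ is finite. We need neither, and allow $b_t=\infty$ with the convention $0\cdot\infty=0$.

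\subsection{Budget Allocation}
\label{sec:budget}

Our analysis applies to any censoring policy that meets Assumptions~\ref{ass:independence} and~\ref{ass:positivity}. The allocator of \probe{} is one such policy whenever its budget is feasible. With $d_t=[\lceil U_t\rceil-R_t]_+$, it selects $\pi_t\in[g_{\min},1]$ from $(\mathcal P_t,R_t)$ subject to $\sum_{s\le t}\pi_sd_s\le tC_{\mathrm{task}}$, where $C_{\mathrm{task}}$ is the budget per task. A fresh coin then sets $C_t=R_t+d_t$ with probability $\pi_t$, and $C_t=R_t$ otherwise.

The companion guarantee on expected cost needs no simplification. The extra cost $[\tilde T_t-R_t]_+$ is at most $C_t-R_t$, whose conditional mean is $\pi_td_t$, so the expected total is at most $TC_{\mathrm{task}}$.

\subsection{Theoretical guarantees}
\label{sec:guarantees}

\begin{theorem}[Coverage validity]
\label{thm:coverage}
Suppose Assumptions~\ref{ass:independence} and~\ref{ass:positivity} hold, and fix $T\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $\mathcal D_T$, the bounds produced by~\eqref{eq:update} satisfy
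\begin{align}
\frac1T\sum_{t=1}^T\Prob(T_t\le U_t\mid X_t,\mathcal D_{t-1})
&\ge1-\alpha+\frac1T\left[A_T^\rho-\frac{a_{T+1}-a_1}{\eta}-\sqrt{\frac{2T}{g_{\min}}\log\frac1\delta}\,\right]
\label{eq:final-state}\\
&\ge1-\alpha+\frac1T\Bigl[A_T^\rho-\Gamma_T-\mathfrak F_T(\delta)\Bigr].
\label{eq:original}
\end{align}
\end{theorem}

Appendix~\ref{app:proof} contains the entire proof. The bound~\eqref{eq:original} is the theorem of \citet{lotan2026}. The intermediate bound~\eqref{eq:final-state} can be evaluated without $b_t$, $L_T$, or $Q_T$. Its new feature is the final state in place of $\Gamma_T$; the original proof already shows that the term $\frac13\log\frac1\delta$ can be dropped.

\section{Discussion}
\label{sec:discussion}

The coverage guarantee of \probe{} has the same source as that of ACI: excess feedback accumulates in the calibration state. Censoring adds a sampling error and the observable correction $A_T^\rho$, and the envelope $\Gamma_T$ is an estimate of the final state.

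Like the original bound, Theorem~\ref{thm:coverage} is one-sided and depends on the realized run. It certifies coverage near $1-\alpha$ only when the bracketed term is small relative to $T$. A practical question also remains. \probe{} allocates its budget by minimizing a forecast of the deficit in~\eqref{eq:original}, and we have not tested whether an objective built on~\eqref{eq:final-state} would allocate it better.

\begin{thebibliography}{99}

\bibitem[Angelopoulos et~al.(2025)]{angelopoulos2025}
A.~N. Angelopoulos, M.~I. Jordan, and R.~J. Tibshirani.
Gradient equilibrium in online learning: Theory and applications.
arXiv:2501.08330, 2025.

\bibitem[arXiv:2612.07369(2026)]{dualascent2026}
Coverage as a constraint: Learning dual-ascent calibration for conformal quantile forecasting.
Preprint, arXiv:2612.07369, 2026.

\bibitem[Ding et~al.(2025)]{ding2025}
T.~Ding, I.~Gibbs, and R.~J. Tibshirani.
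Calibrated multi-level quantile forecasting.
arXiv:2512.23671, 2025.

\bibitem[Gibbs and Cand\`es(2021)]{gibbs2021}
I.~Gibbs and E.~Cand\`es.
Adaptive conformal inference under distribution shift.
In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem[Lai and Raskutti(2026)]{lai2026}
Y.~Lai and G.~Raskutti.
Online localized conformal prediction.
arXiv:2605.05497, 2026.

\bibitem[Lindley(1952)]{lindley1952}
D.~V. Lindley.
The theory of queues with a single server.
\emph{Proceedings of the Cambridge Philosophical Society}, 48(2):277--289, 1952.

\bibitem[Liu et~al.(2026)]{liu2026}
T.~Liu, E.~Dobriban, and F.~Orabona.
Online conformal prediction via universal portfolio algorithms.
arXiv:2602.03168, 2026.

\bibitem[Lotan et~al.(2026)]{lotan2026}
R.~M. Lotan, S.~Feldman, and Y.~Romano.
How efficient is your agent? Online predictive bounds under budget constraints.
arXiv:2611.11279, 2026.

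\bibitem[Maurer(2003)]{maurer2003}
A.~Maurer.
A bound on the deviation probability for sums of non-negative random variables.
\emph{Journal of Inequalities in Pure and Applied Mathematics}, 4(1), Article 15, 2003.

\bibitem[Neely(2010)]{neely2010}
M.~J. Neely.
\emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}.
Morgan \& Claypool, 2010.

\bibitem[Qiao et~al.(2026)]{qiao2026}
X.~Qiao, Y.~Lin, K.~Ji, X.~Wang, and T.~Yao.
Counterfactual online conformal prediction under adaptive logging.
arXiv:2609.30811, 2026.

\bibitem[Ramalingam et~al.(2025)]{ramalingam2025}
R.~Ramalingam, S.~Kiyani, and A.~Roth.
The relationship between no-regret learning and online conformal prediction.
arXiv:2502.10947, 2025.

\bibitem[Zhao et~al.(2024)]{zhao2024}
M.~Zhao et~al.
Conformalized interactive imitation learning: Handling expert shift and intermittent feedback.
arXiv:2410.08852, 2024.

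\end{thebibliography}

\clearpage
\appendix

\section{Theory}

\subsection{Proof of Theorem~\ref{thm:coverage}: Coverage Validity}
\label{app:proof}

\begin{proof}
\textbf{Step 1: Sum the update.}
Since $[x]_+\ge x$, we have $\eta s_t\le a_{t+1}-a_t$. Hence
\begin{equation}
\label{eq:step1}
\sum_{t=1}^T(\widehat e_t-\alpha)+A_T^\rho=\sum_{t=1}^Ts_t\le\frac{a_{T+1}-a_1}{\eta}.
\end{equation}

\textbf{Step 2: Sum its square.}
Because $g_t\le1$ and $\rho_t,\alpha\ge0$, we have $s_t\le\widehat e_t+(\rho_t-\alpha)(1-Z_t)$. Also $\widehat e_ta_t\le\widehat e_tb_t$, since $\widehat e_t>0$ places $a_t$ in the set in~\eqref{eq:threshold}. As $a_t\ge0$, these give $a_ts_t\le\ell_t$, and so
\[
a_{t+1}^2\le(a_t+\eta s_t)^2\le a_t^2+2\eta\ell_t+\eta^2s_t^2 .
\]
Summing gives $a_{T+1}^2\le a_1^2+2\eta L_T+\eta^2Q_T$, that is,
\begin{equation}
\label{eq:step2}
\frac{a_{T+1}-a_1}{\eta}\le\Gamma_T .
\end{equation}

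\textbf{Step 3: Pass from feedback to coverage.}
The two events in~\eqref{eq:err} are $\{T_t>u,\,C_t>u\}$ and $\{T_t>u,\,C_t=u\}$. Thus $\widehat e_t=\mathbf 1\{T_t>U_t\}Z_t/g_t$, which lies in $[0,1/g_{\min}]$ by Assumption~\ref{ass:positivity}. Assumption~\ref{ass:independence} gives $\E[\widehat e_t\mid\mathcal P_t,R_t]=\Prob(T_t>U_t\mid\mathcal P_t,R_t)$, and therefore $\E[\widehat e_t\mid\mathcal P_t]=m_t\le1$. For $\lambda>0$, the inequality $e^{-y}\le1-y+y^2/2$ on $y\ge0$ now yields
\[
\E\bigl[e^{-\lambda\widehat e_t}\mid\mathcal P_t\bigr]
\le\E\Bigl[1-\lambda\widehat e_t+\frac{\lambda^2\widehat e_t}{2g_{\min}}\Bigm|\mathcal P_t\Bigr]
\le\exp\Bigl(-\lambda m_t+\frac{\lambda^2}{2g_{\min}}\Bigr).
\]
Let $M_t=\sum_{i=1}^t(m_i-\widehat e_i)$. Both $M_{t-1}$ and $m_t$ are $\mathcal P_t$-measurable, so induction on $t$ gives $\E e^{\lambda M_T}\le e^{T\lambda^2/(2g_{\min})}$. Take $x=\sqrt{(2T/g_{\min})\log(1/\delta)}$ and $\lambda=g_{\min}x/T$. By Markov's inequality,
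\[
\Prob(M_T>x)\le e^{-g_{\min}x^2/(2T)}=\delta .
\]
On the event $\{M_T\le x\}$, inequality~\eqref{eq:step1} gives
\[
\sum_{t=1}^T(m_t-\alpha)\le\frac{a_{T+1}-a_1}{\eta}-A_T^\rho+x,
\]
which is~\eqref{eq:final-state}. Then~\eqref{eq:original} follows from~\eqref{eq:step2} and $x\le\mathfrak F_T(\delta)$.
\end{proof}

\subsection{Comparison with the Original Argument}
\label{app:comparison}

The following remarks are not used in the proof.

\paragraph{Why duality is unnecessary.}
Write $S_T=\sum_{t\le T}s_t$. For any comparator $a\ge0$, summing $(a_{t+1}-a)^2\le(a_t+\eta s_t-a)^2$ gives
\[
(a_{T+1}-a)^2\le(a_1-a)^2-2\eta aS_T+2\eta\sum_{t=1}^Ta_ts_t+\eta^2Q_T .
\]
\citet{lotan2026} replace the left side by zero to obtain a regret bound. They must then optimize over $a$ to extract information about $S_T$, and this is where the conjugate enters. The optimal comparator is $[a_1+\eta S_T]_+$, which leads to $[a_1+\eta S_T]_+^2\le a_1^2+2\eta L_T+\eta^2Q_T$. Step~2 amounts to keeping the left side and setting $a=0$. It gives the same upper bound for $a_{T+1}^2$, and $a_{T+1}\ge[a_1+\eta S_T]_+$ by Step~1. This is why both arguments arrive at the same $\Gamma_T$.

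\paragraph{What the envelope loses.}
Suppose $g_t=1$ and $b_t\le B$ in every round, so that $s_t\in\{-\alpha,1-\alpha\}$ almost surely. The state rises only from values at most $B$, and then by at most $\eta$. Hence
\[
a_{T+1}\le\max\{a_1,B+\eta\},\qquad\text{whereas}\qquad
\Gamma_T\ge\sqrt{Q_T}-\frac{a_1}{\eta}\ge\min\{\alpha,1-\alpha\}\sqrt T-\frac{a_1}{\eta}.
\]
The calibration term in~\eqref{eq:final-state} is thus bounded, while the one in~\eqref{eq:original} diverges. Both certificates still carry a confidence buffer of order $\sqrt T$.

\paragraph{Why a tail bound remains.}
Take $R_t=0$, $T_t=2$, $\widehat q_t\equiv1$, and $\rho_t=1$, and let the $C_t$ be independent Bernoulli variables with mean $g_{\min}$. Then $m_t=1$ and $s_t=1-\alpha$, and~\eqref{eq:final-state} reads
\[
\sum_{t=1}^TC_t\ge g_{\min}T-\sqrt{2g_{\min}T\log(1/\delta)} .
\]
This is the Chernoff bound for the lower tail of a binomial variable, so any proof of~\eqref{eq:final-state} also proves that inequality.

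\section{Additional Related Work}
\label{app:related}

The update of $a_t$ in~\eqref{eq:update} is the waiting-time recursion of \citet{lindley1952}. In stochastic network optimization it is called a virtual queue: the accumulated violation of a constraint is bounded by the queue length, and the queue length is controlled through its square~\citep{neely2010}. Steps~1 and~2 follow this pattern. In online calibration, \citet{angelopoulos2025} and \citet{ramalingam2025} bound average gradients and group-wise coverage errors through the last iterate, and stress that such guarantees differ from regret guarantees. For projected updates, \citet{lai2026} record the boundary terms in the telescoping identity, and a recent preprint states a one-sided bound of the kind used in Step~1~\citep{dualascent2026}.

The duality argument for \probe{} has the same form as the reduction of \citet{liu2026} from linearized regret to coverage. That reduction applies to any learner with a suitable regret bound, whereas our proof uses the specific update. \citet{liu2026} also observe that their general reduction gives a $T^{-1/2}$ rate for gradient descent where a $T^{-1}$ rate is available, and they refine it for that case. Appendix~\ref{app:comparison} exhibits the same gap for $\Gamma_T$.

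Inverse-probability weights were used in ACI with intermittent feedback by \citet{zhao2024}. The closest result under partial feedback is due to \citet{qiao2026}, who prove two-sided high-probability coverage bounds for weighted and doubly robust versions of ACI, starting from a telescoping identity. Their update is unprojected and relies on prediction sets that become empty or full at the boundary, so their bounds do not give Theorem~\ref{thm:coverage}.

\end{document}
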